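# What a Concave Activation Is Worth: Neural Metrics that No Low-Dimensional Norm Can Imitate

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural Metric applies concave activations to norms of the difference between two embeddings. Since the encoder is unrestricted, one might expect it to absorb the activations, so that a plain norm does the same job in a slightly larger latent space. This is true for Euclidean norms. We show that it fails in general, for every nonlinear concave activation. Let $\Lambda$ be the ratio of the activation's initial and final slopes. Deleting the activation costs distortion $\Lambda$. For any smaller distortion, there are Neural Metrics with $q$ components and latent dimension $O(\log^3 q)$ for which every encoder and every norm need dimension $q/\mathrm{polylog}\,q$. We also construct encoders that attain the optimal trade-off. For norms within a factor $\Delta$ of Euclidean, the dimension needed at distortion $D$ is $\exp\Theta(\Delta/(D\log D))$ for truncation and $\exp\Theta(\Delta/D^{1/\theta})$ for the $\theta$-snowflake, up to polynomial factors. In particular, Assouad's embedding theorem at constant distortion can require dimension $\exp\Omega(n^{1/3})$ for an $n$-dimensional normed space, whatever the target norm.

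## 1 Introduction

A Siamese model represents a distance by an encoder $\phi$ and a head that compares $\phi(x)$ with $\phi(y)$. Pitis et al. (2020) introduced two trainable norms for use as heads, Deep Norms and Wide Norms. They also introduced Neural Metrics, which add concave activations and thereby give up homogeneity. Their motivating example is $\min(1,\|x-y\|)$, the travel time of an agent that can either walk or teleport.

No norm equals this function, but the head does not work alone. Every finite metric is the distance between suitable embeddings in some normed space, so the activation can only make a representation smaller. In the Euclidean case the saving is slight. Every concave transform of $N$ Euclidean points embeds with distortion 2 into Euclidean space of dimension $O(\log N)$ (Mendel and Naor, 2004; Johnson and Lindenstrauss, 1984). Packing shows that order $\log N$ can be necessary. The known polynomial lower bounds (Matoušek, 1996; Naor, 2021) concern metrics that are hard before any activation is applied.

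Can an encoder always absorb a concave activation, using a dimension polynomial in the original dimension and in $\log N$?

It cannot. We prove (1) a rigidity lemma, by which regular low-dimensional encoders of certain Wide Norms are nearly affine along most of a fixed set of directions, (2) an exact distortion threshold for every activation, below which the required dimension becomes superpolynomial, and (3) matching upper and lower bounds for truncations and snowflakes. Table 1 summarizes the results. The lower bounds allow arbitrary encoders and arbitrary asymmetric semi-norms as heads, so they cover Deep Norms and Wide Norms of every size.

| Activation | Source norm | Dimension sometimes necessary | Dimension always sufficient |
|---|---|---|---|
| any, with $2\le D<\Lambda$ | Wide Norm, $q$ components | $q/\mathrm{polylog}\,q$ | $q$ |
| $\min(1,s)$ | $\Delta$-Euclidean | $e^{c\Delta/(D\log D)}$ | $e^{C\Delta/(D\log D)}$ |
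| $s^\theta$ | $\Delta$-Euclidean | $e^{c\Delta/D^{1/\theta}}$ | $e^{C\Delta/D^{1/\theta}}$ |
| either of these, $D$ fixed | any norm on $\mathbb R^n$ | $e^{cn^{1/3}}$ | $e^{C\sqrt n}$ |

**Table 1:** The cost of replacing a Neural Metric by a norm at distortion $D$. Factors polynomial in $D$, $\Delta$, $\log N$ and the logarithm of the aspect ratio are omitted. The last three rows assume that $D$ exceeds an absolute constant. The gap in the last row remains open.

## 2 Modeling Neural Metrics with Norms

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive constants that may change between occurrences. A norm is **$\Delta$-Euclidean** if $|x|\le\|x\|\le\Delta|x|$ after a linear change of variables. By John's theorem, every norm on $\mathbb R^n$ is $\sqrt n$-Euclidean.

An **activation** is a continuous, nondecreasing, concave function $f:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. The ratio $f(s)/s$ is nonincreasing, and we define the **slope ratio**
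$$\Lambda(f)=\sup_{r,s>0}\frac{f(r)/r}{f(s)/s}\in[1,\infty].$$
It equals 1 only when $f$ is linear.

A (symmetric) **Wide Norm** with $q$ components is $\mathrm{maxmean}_{i\le q}|W_ix|$, where the $W_i$ are matrices and maxmean is a fixed convex combination of the maximum and the mean. A **Neural Metric** based on it is $\mathrm{maxmean}_i\, f_i(|W_i(x-y)|)$. Our hard examples use the maximum and a single activation, so they have the form $f(\|x-y\|)$.

Let $\rho$ be a metric on a set $\mathcal X$ of $N\ge2$ points. Its **norm dimension** $\dim_D(\mathcal X,\rho)$ is the least $d$ for which some $d$-dimensional normed space $Y$ and some map $\phi:\mathcal X\to Y$ satisfy
$$\rho(x,y)\le\|\phi(x)-\phi(y)\|_Y\le D\rho(x,y)\qquad\text{for all }x,y\in\mathcal X.$$
Allowing asymmetric semi-norms would not change this number: replace $\|z\|$ by $\max(\|z\|,\|-z\|)$ and quotient by the kernel.

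There are two standard ways to remove an activation. Proofs of all propositions and lemmas are in Appendix A.

**Proposition 1.** *Let $\mathcal X\subset\mathbb R^n$ have $N$ points.*

*(a) If $D\ge\Lambda(f)$, then $\dim_D(\mathcal X,f(\|\cdot\|))\le n$ for every norm.*

*(b) Every Neural Metric $\rho$ based on a Wide Norm with $q$ components has $\dim_2(\mathcal X,\rho)\le Cq\log N$.*

The first method deletes the activation. The second gives each component its own block of latent coordinates. We will show that neither can be substantially improved.

### 2.2 Spiky Norms

Let $n\ge4$ and $0<\varepsilon\le1$. A norm on $\mathbb R^n$ is **$(\varepsilon,\eta)$-spiky** if there are a number $\sigma>0$ and a finitely supported random vector $v$ with the following properties.

**S1** (Normalization). $\|x\|\le|x|$ for all $x$, and $\|v\|=|v|=1$.

**S2** (Short noise). $\sigma\,\mathbb E\|G\|\le\varepsilon$.

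**S3** (Hidden directions). $\Pr[\,|\langle\omega,v\rangle|>1\,]\cdot e^{-\sigma^2|\omega|^2}\le\eta$ for all $\omega\in\mathbb R^n$.

Thus $\sigma G$ is short compared with $v$, yet any frequency $\omega$ that survives this noise rarely oscillates along $v$.

**Proposition 2.** *There is a constant $C_0$ with the following property. Suppose that $q\ge3$ and $\varepsilon:=C_0(\log q)^{3/2}/\sqrt n\le1$. Then for some unit vectors $v_1,\dots,v_q\in\mathbb R^n$, the Wide Norm*
$$\|x\|=\max\Big\{\sqrt{\tfrac{\log q}{n}}\,|x|,\ |\langle v_1,x\rangle|,\ \dots,\ |\langle v_q,x\rangle|\Big\}$$
*is $(\varepsilon,n/q)$-spiky and $\sqrt{n/\log q}$-Euclidean.*

The vectors are chosen at random. There is also a familiar explicit example.

**Proposition 3.** *The spectral norm on $m\times m$ matrices is $(6t^{3/2}/\sqrt m,\ e^{-t})$-spiky whenever $t\ge2$ and $6t^{3/2}\le\sqrt m$.*

### 2.3 Rigidity of Encoders

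All our lower bounds rest on the following lemma.

**Lemma 1 (Midpoint rigidity).** *Let $\|\cdot\|$ be $(\varepsilon,\eta)$-spiky, let $Q=\{x:|x|\le R\}$, and let $Y$ be a $d$-dimensional normed space. Suppose that $F:Q\to Y$ is measurable and satisfies*
$$\|F(x)\|_Y\le B,\qquad \|F(x)-F(y)\|_Y\le w(\|x-y\|),$$
*where $w\ge0$ is nondecreasing and concave. Let $x$ be uniform in $(1-1/n)Q$ and independent of $v$. Then for $0<r\le R/(2n)$,*
$$\mathbb E\|F(x+2rv)-2F(x+rv)+F(x)\|_Y\le C\Big[w(\varepsilon r)+B\sqrt{d\eta}+B\,(n^2r/R)^{3/2}\Big].$$

The trivial bound is $2w(r)$. The lemma replaces $r$ by $\varepsilon r$ as long as $d$ is well below $1/\eta$. The idea is that bending along $v$ requires frequencies that oscillate along $v$. By **S2**, we can smooth $F$ at little cost. By **S3**, each remaining frequency serves only an $\eta$ fraction of the directions. Plancherel's theorem makes this precise, and passing from $Y$ to a Hilbert space loses a factor $\sqrt d$.

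We apply the lemma on the finite grids
$$\mathcal X_a=\{x\in n^{-2}\mathbb Z^n:\ |x|\le n^a\},\qquad \log|\mathcal X_a|=O(an\log n).$$
A nearly affine map has nearly the same slope at short and long range. This gives the next inequality.

**Proposition 4.** *Let $\|\cdot\|$ be $(\varepsilon,\eta)$-spiky, $R=n^a$, and $d=\dim_D(\mathcal X_a,f(\|\cdot\|))$. If $r>1/n$, $J\ge1$ is an integer, and $L=2^Jr\le R/n$, then*
$$\frac{f(r-\frac1n)}{r}\le D\,\frac{f(L+\frac1n)}{L}+CD\sum_{j=0}^{J-1}\frac{f(\varepsilon2^jr+\frac1n)}{2^jr}+\frac{CDf(R)}{r}\Big[\sqrt{d\eta}+\Big(\frac{n^2L}{R}\Big)^{3/2}\Big].\tag{1}$$

We call the contribution of $(n^2L/R)^{3/2}$ the boundary term.

### 2.4 A Threshold for Every Activation

**Theorem 1 (Distortion threshold).** *Let $f$ be an activation and let $1\le D<\Lambda(f)$. For every sufficiently large $q$, there is a Wide Norm with $q+1$ components on $\mathbb R^n$, where $n=\Theta_{f,D}(\log^3q)$, such that*
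$$\dim_D(\mathcal X_8,f(\|\cdot\|))\ge q/n^{18}=\exp\Omega_{f,D}(n^{1/3}).$$

*Proof.* Since $f(s)/s$ is nonincreasing and $D<\Lambda(f)$, we can fix $r$ and $L=2^Jr$ with
$$3\gamma:=f(r)/r-Df(L)/L>0.$$
Since $f$ is continuous at $0$, we can fix $\varepsilon_0\le1$ such that $CD\sum_{j<J}f(\varepsilon_02^jr)/(2^jr)\le\gamma$, with $C$ as in (1).

Apply Proposition 2 with $n=\lceil C_0^2\varepsilon_0^{-2}\log^3q\rceil$, and then (1) with $R=n^8$. Concavity gives $f(R)\le f(1)n^8$, so the boundary term is $O_{f,D}(1/n)$. The effect of the shifts by $1/n$ also tends to zero. For large $q$, we are left with
$$\gamma\le CDf(1)r^{-1}n^8\sqrt{dn/q}.$$
Hence $d\ge c_{f,D}\,q/n^{17}$, which implies the claim. ∎

By Proposition 1(a), the threshold $\Lambda(f)$ is exact. By Proposition 1(b), the bound is optimal up to a power of $\log q$ whenever $D\ge2$. For example, take the two-piece activation $f(s)=\min(3s,s+2)$. Dimension $n$ always suffices at distortion $3$, while distortion $2.99$ can require dimension $\exp\Omega(n^{1/3})$.

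## 3 Modeling at a Prescribed Distortion

We now determine how the dimension decreases as the distortion grows. This requires an encoder that works for every norm, however many components it has.

### 3.1 Windowed Fourier Encoders

A family of real functions on $\mathbb R^n$ has **cost** at most $K$ if there is one map $\Phi$ into a real Hilbert space such that

- $|\Phi(x)-\Phi(y)|\le\min(1,|x-y|)$ for all $x,y$, and
- every function in the family is $\langle h,\Phi(\cdot)\rangle$ for some $|h|\le K$.

Costs are subadditive. Given families of costs $K_i$, put $K=\sum K_i$. The map $\bigoplus_i\sqrt{K_i/K}\,\Phi_i$ shows that sums of at most one member from each family have cost at most $K$.

**Proposition 5.** *Let $\mathcal X$ have $N$ points, and let $g_1,\dots,g_M$, with $M\le N^2$, have cost at most $K$, where $K\ge1$. There are $\phi:\mathcal X\to\mathbb R^d$, with $d\le CK^2\log N$, and a Wide (semi-)Norm $\|\cdot\|'$ such that for all $x,y\in\mathcal X$,*
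$$\Big|\,\|\phi(x)-\phi(y)\|'-\max_i|g_i(x)-g_i(y)|\,\Big|\le\tfrac1{12}\min(1,|x-y|).$$

It therefore suffices to find a cheap family with one witness for each pair of points. Our first family comes from the Gaussian feature map $\Phi_0(x)=\frac12e^{i\langle G,x\rangle}$, with complex $L_2$ viewed as a real Hilbert space. Since $|\Phi_0(x)-\Phi_0(y)|^2=\frac12(1-e^{-|x-y|^2/2})$, we have
$$\tfrac13\min(1,|x-y|)\le|\Phi_0(x)-\Phi_0(y)|\le\min(1,|x-y|).\tag{2}$$
This handles pairs that are far apart in Euclidean distance. For the other pairs, we use a wave confined to a window.

**Lemma 2 (Cheap windows).** *For every integer $t\ge1$, there is a smooth $b:\mathbb R^n\to[0,1]$ with*
$$b(z)\ge1-|z|^2,\qquad|\nabla b(z)|\le2|z|e^{-|z|^2/2},$$
*such that for every $\lambda\ge1$ the following family has cost at most $\lambda e^{4t}$:*
$$z\mapsto b(\lambda(z-x))\sin\langle\xi,z-x\rangle,\qquad x\in\mathbb R^n,\ |\xi|\le\lambda t.$$

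With a single Gaussian window, the same calculation would give $e^{t^2/2}$. We obtain $e^{O(t)}$ by building a wide window from a signed combination of narrow Gaussians.

### 3.2 Application: Teleportation and Discounting

**Theorem 2 (Truncation).** *There are absolute constants $c,C,D_0$ such that the following hold for $\rho(x,y)=\min(1,\|x-y\|)$.*

*(a) If the norm is $\Delta$-Euclidean and $D\ge D_0$, every $N$-point set satisfies*
$$\dim_D(\mathcal X,\rho)\le D^C\exp\Big(\frac{C\Delta}{D\log D}\Big)\log N.$$

*(b) For all $\Delta,D\ge2$, some $\Delta$-Euclidean Wide Norm and some set with $\log N\le\Delta^C$ satisfy*
$$\dim_D(\mathcal X,\rho)\ge\Delta^{-C}\exp\Big(\frac{c\Delta}{D\log D}\Big).$$

*Proof of (a).* Choose coordinates with $|x|\le\|x\|\le\Delta|x|$. Let $J\ge2$ be even, $A=2^J$ and $t=\lceil\Delta/A\rceil$. For each pair $x\ne y$, we construct a function $g$ that is $CA$-Lipschitz for $\rho$ and has $|g(y)-g(x)|\ge J\rho(x,y)/3$. Put $u=y-x$.

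Suppose first that $|u|>A^{-1/2}$. Take $g=A\langle h,\Phi_0\rangle$, where $h$ is the unit vector along $\Phi_0(y)-\Phi_0(x)$. By (2), $g$ is $A$-Lipschitz for $\rho$, and its increment is at least $\sqrt A/3\ge J/3$.

Otherwise, choose a vector $\ell$ of dual norm at most 1 with $\langle\ell,u\rangle=\rho(x,y)$. Then $|\ell|\le\Delta$. With $\lambda_j=2^{-j}A$, define
$$g(x+z)=\sum_{j=1}^J2^j\,b(\lambda_jz)\sin\big(2^{-j}\langle\ell,z\rangle\big).$$
We have $|g|\le2A$. The derivative of $g$ in a direction of norm one has absolute value at most
$$J+2A\sum_j\lambda_j|z|\,e^{-\lambda_j^2|z|^2/2}\le CA,$$
because the $\lambda_j$ form a geometric sequence. So $g$ is $CA$-Lipschitz for $\rho$. Also $g(x)=0$, and every term of $g(y)$ is nonnegative. Each of the $J/2$ terms with $j>J/2$ has $b(\lambda_ju)\ge3/4$, and so is at least $\frac23\rho(x,y)$. This gives the required increment.

Since $|2^{-j}\ell|\le\lambda_jt$, Lemma 2 bounds the cost of all the witnesses by $A+JAe^{4t}$. Proposition 5 gives an embedding with distortion at most $C_1A/J$ and dimension at most $CA^4e^{8t}\log N$, for an absolute constant $C_1$. Finally, take the largest even $J$ with $C_12^J/J\le D$. It exists when $D\ge2C_1$, and it gives $cD\log D\le A\le CD^2$. ∎

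*Proof of (b).* We first show that every $(\varepsilon,\eta)$-spiky norm satisfies
$$\frac1n\le\varepsilon\le\frac{c}{D\log D}\quad\Longrightarrow\quad\dim_D(\mathcal X_8,\rho)\ge\frac{c}{D^2\eta}.\tag{3}$$
Use (1) with $r=1$ and $4D\le L<8D$. For small $c$, the hypothesis makes $n$ large and $L\le n$. The left side of (1) is at least $3/4$, and the first term on the right is at most $1/4$. The sum contributes at most $2CD\varepsilon J\le1/8$. The boundary term is at most $CDn^{-15/2}\le1/8$. Therefore $CD\sqrt{d\eta}\ge1/4$, which proves (3).

Now let $t=c_1\Delta/(D\log D)$, with $c_1$ small. If $t\le2$, two points suffice for (b). Otherwise, apply Proposition 2 with $q=\lfloor e^t\rfloor$ and $n=\lfloor\Delta^2\log q\rfloor$. The resulting norm is $\Delta$-Euclidean and has $1/n\le\varepsilon\le2C_0t/\Delta$. By (3), the dimension is at least $cq/(nD^2)$. The claim follows because $n\le\Delta^3$ and $D\le\Delta$. ∎

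Inequality (3) has two further consequences. First, let $q$ be a large power of $n$ in Proposition 2. Then any fixed polynomial bound on the dimension forces distortion $\Omega(\sqrt n/\log^{5/2}n)$ for some norm on $\mathbb R^n$. A Euclidean head achieves $O(\sqrt n)$, by John's theorem and Proposition 1(b). On these instances, learning the norm thus gains only logarithmic factors. Second, by Proposition 3, the truncated spectral norm on $m\times m$ matrices needs dimension $\exp\Omega(m^{1/3})$ at every fixed distortion.

Truncation arises from small changes to a task. In the complete graph on $\mathcal X$ with edge lengths $\|x-y\|$, it results from adding one hub, joined to every vertex by an edge of length $1/2$. Discounting has the same effect. An agent that moves at unit speed in the norm, and pays at unit rate until it reaches its goal, has optimal discounted cost $\int_0^{\|x-y\|}e^{-s}\,ds$. This is within a factor $e/(e-1)$ of $\rho$. Discounting alone can therefore raise the norm dimension of a goal-conditioned value function from $n$ to $\exp\Omega(n^{1/3})$.

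### 3.3 Application: Snowflakes

The **aspect ratio** $\alpha$ of a finite set is its largest distance divided by its smallest nonzero distance.

**Theorem 3 (Snowflakes).** *Fix $0<\theta<1$ and let $\rho(x,y)=\|x-y\|^\theta$. The following hold with $c,C$ depending only on $\theta$, and $D_0$ absolute.*

*(a) If the norm is $\Delta$-Euclidean and $D\ge D_0$, every $N$-point set satisfies*
$$\dim_D(\mathcal X,\rho)\le D^C\exp(C\Delta/D^{1/\theta})\log N\,\log2\alpha.$$

*(b) For all $\Delta,D\ge2$, some $\Delta$-Euclidean Wide Norm and some set with $\log N,\alpha\le\Delta^C$ satisfy*
$$\dim_D(\mathcal X,\rho)\ge\Delta^{-C}\exp(c\Delta/D^{1/\theta}).$$

*Proof.* (a) Normalize as in Theorem 2. Let $A\ge1$ and $t=\lceil\Delta/A\rceil$, and consider the pairs for which $u=y-x$ has $1\le\|u\|<2$.

If $|u|>1/(2A)$, use the witness $\langle h,\Phi_0(Az)\rangle$ for a suitable unit vector $h$. Otherwise, use $b(A(z-x))\sin\langle\ell,z-x\rangle$, where $\ell$ has dual norm at most 1 and $\langle\ell,u\rangle=1$. In both cases, the increment on the pair is at least $1/6$. The increment on any $z,z'$ is at most
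$$C\min(1,A\|z-z'\|)\le CA^\theta\|z-z'\|^\theta.$$

These witnesses have cost at most $2Ae^{4t}$. Apply Proposition 5, repeat after rescaling for each of the $O(\log2\alpha)$ dyadic scales, and take the maximum of the resulting heads. The distortion is at most $C_1A^\theta$, for an absolute constant $C_1$. Now set $A=(D/C_1)^{1/\theta}$.

(b) Consider a spiky norm with $1/n\le\varepsilon\le cD^{-1/\theta}$. Use (1) with $r=1$ and with $L$ the least power of two such that $L^{1-\theta}\ge8D$. The left side is at least $3/4$, and the first term on the right is at most $1/4$. The sum is geometric and contributes at most $CD\varepsilon^\theta\le1/8$.

We have $D\le n$ and $L\le2(8n)^{1/(1-\theta)}$. For a sufficiently large $a=a(\theta)$, it follows that $L\le R/n$ and that the boundary term is at most $1/8$. Hence
$$\dim_D(\mathcal X_a,\rho)\ge n^{-C}/\eta.\tag{4}$$
Choose $q$ and $n$ as in Theorem 2(b), now with $t=c_1\Delta/D^{1/\theta}$. ∎

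Assouad's theorem (1983) embeds the snowflake of any norm on $\mathbb R^n$ into a finite-dimensional space. By (4) and Proposition 2, constant distortion can require dimension $\exp\Omega(n^{1/3})$. Likewise, dimension polynomial in $n$ can require distortion $\Omega((n/\log^3n)^{\theta/2})$. Up to the logarithm, this is the distortion $n^{\theta/2}$ that a Hilbert space always achieves (Naor, 2021, Lemma 2).

### 3.4 Computational Considerations

The resource saved in Theorem 1 is storage per point. The Neural Metric stores $O(\log^3q)$ coordinates for each point, where a norm needs nearly $q$. Its head has $q\,\mathrm{polylog}\,q$ weights, shared by all points, and direct evaluation takes that much time. The hard sets have $\exp O(n\log n)$ points and our constants are not optimized, so the results are asymptotic. They make no claim about training.

## 4 Discussion and Other Related Work

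Concave transforms of Euclidean distance have been studied since Schoenberg (1938). Gottlieb and Krauthgamer (2011) embed Euclidean snowflakes almost isometrically, in dimension polynomial in the doubling dimension. See Naor and Ren (2026) for recent work on Euclidean snowflakes. For an arbitrary norm on $\mathbb R^n$, the theorem of Har-Peled and Mendel (2006) gives an almost isometric embedding in dimension $e^{O(n)}$. At a larger constant distortion, Theorem 3(a) lowers the exponent to $O(\sqrt n)$, at the price of the factor $\log N\log2\alpha$.

The closest earlier lower bound that we know is due to Naor (2018). He shows that the snowflakes of some $N$-point metrics need dimension $N^{\Omega(D^{-1/\theta})}$ in every norm. Those metrics need high dimension even without snowflaking. Le Donne et al. (2016) obstruct exactly isometric embeddings of snowflakes. To our knowledge, Theorem 1 is the first lower bound at constant distortion that is superpolynomial in both $n$ and $\log N$ for a concave transform of a subset of an $n$-dimensional normed space.

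Several of our tools are borrowed. Lemma 1 follows the smoothing-and-approximation scheme used for metric cotype (Mendel and Naor, 2008). Its test measures with vanishing low frequencies are analogous to the dual witnesses in lower bounds for approximate rank (Sherstov, 2011). Proposition 2 uses the standard restricted isometry argument (Candès and Tao, 2005). The Gaussian feature maps are those of Rahimi and Recht (2007), and Proposition 5 is the usual passage from margin to dimension (Arriaga and Vempala, 1999). The rigidity inequality, the windowed encoder and the resulting trade-offs are our contributions.

Two questions remain. The first is the correct exponent in terms of $n$ alone, which lies between $1/3$ and $1/2$. The norms of Proposition 2 cannot raise it, since our two upper bounds give them the exponent $O(\min\{\log q,\sqrt{n/\log q}\})=O(n^{1/3})$. The second concerns heads that are homogeneous but not translation invariant, such as the interval embeddings of Wang and Isola (2022). Our lower bounds do not cover these.

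## 5 Conclusion

The concave activation of a Neural Metric cannot in general be moved into the encoder at polynomial cost. Below the distortion obtained by deleting it, a norm may need nearly one latent dimension for each component of the head, although the Neural Metric needs only polylogarithmically many in total. For truncations and snowflakes, the worst-case cost is exponential in the distance of the norm from Euclidean, and windowed Fourier encoders attain it.

## A Proofs

**Proposition 1 (Two ways to remove an activation).**

*Proof.* (a) With $\kappa=\sup_sf(s)/s$, we have $f(s)\le\kappa s\le\Lambda(f)f(s)$. Take $\phi(x)=\kappa x$.

(b) We recall the argument of Mendel and Naor (2004, Section 5). For an activation $f$, the function $k(s)=f(\sqrt s)^2$ is nondecreasing and $k(s)/s$ is nonincreasing. Hence $k(s')\le(1+s'/s)k(s)$, so the least concave majorant $\tilde k$ of $k$ is at most $2k$. Write
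$$\tilde k(s)=\beta s+\int\min(s,\tau)\,d\mu(\tau),\qquad\beta\ge0,\ \mu\ge0.$$
Replacing $\min(s,\tau)$ by $\tau(1-e^{-s/\tau})$ changes this by a factor of at most $e/(e-1)$. At $s=|x-y|^2$, the result is a squared Hilbert distance, as rescaled copies of $\Phi_0$ show.

So each component embeds into Hilbert space with distortion $\sqrt{2e/(e-1)}<1.8$. By the Johnson–Lindenstrauss lemma, it embeds into $\mathbb R^{O(\log N)}$ with distortion 2. Scale these embeddings to be noncontracting, concatenate them, and apply the same maxmean to the Euclidean norms of the blocks. ∎

**Proposition 2 (Random Wide Norms are spiky).**

*Proof.* The operator norm of an $n\times s$ standard Gaussian matrix has mean at most $\sqrt n+\sqrt s$. It exceeds $\sqrt n+\sqrt s+\tau$ with probability at most $e^{-\tau^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Let $t=\log q$ and $s=\lfloor n/(4t)\rfloor\ge n/(8t)$. Set $v_i=G_i/|G_i|$ for independent Gaussian vectors $G_i$. Outside an event of probability at most $q^se^{-n/2}+qe^{-cn}$, every $s$ of the $G_i$ form a matrix of norm at most $3\sqrt n$, and all $|G_i|\ge\sqrt n/2$. This probability is less than 1 for large $C_0$. We may therefore assume that
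$$\sum_{i\in I}\langle\omega,v_i\rangle^2\le36|\omega|^2\qquad\text{for all }\omega\text{ and all }I\text{ of size }s.$$

Let $v$ be uniform among the $v_i$, and let $\sigma^2=36t/s$. Property **S1** and the Euclidean bound are immediate.

If $36|\omega|^2\le s$, then fewer than $s$ indices have $|\langle\omega,v_i\rangle|>1$, so the probability in **S3** is at most $n/q$. If $36|\omega|^2>s$, then $e^{-\sigma^2|\omega|^2}\le1/q$. This proves **S3**.

Finally, $\sigma\le17t/\sqrt n$ and $\mathbb E\|G\|\le\sqrt t+\sqrt{2\log2q}\le3\sqrt t$. So **S2** holds when $C_0\ge51$. ∎

**Proposition 3 (The spectral norm is spiky).**

*Proof.* Here $|\cdot|$ is the Frobenius norm. Let $v=yz^\top/m$, where $y,z$ are independent and uniform in $\{\pm1\}^m$. Then **S1** holds. Put $\sigma=et^{3/2}/m$. Since $\mathbb E\|G\|\le2\sqrt m$, **S2** holds.

For $t\ge2$, the $L_t$ norm of a quadratic polynomial in independent signs is at most $t-1$ times its $L_2$ norm (Bonami, 1970). Thus $\langle\omega,v\rangle$ has $L_t$ norm at most $t|\omega|/m$. If $|\omega|\le m/(et)$, Markov's inequality bounds the probability in **S3** by $e^{-t}$. Otherwise $\sigma^2|\omega|^2\ge t$. ∎

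**Lemma 1 (Midpoint rigidity).**

*Proof.* By rescaling, assume $r=1$. Extend $F$ by zero outside $Q$, and write $Q'=(1-1/n)Q$. By **S1**, a norming functional of a value of $v$ has Euclidean length at least 1. Hence $\mathbb E\|G\|\ge\sqrt{2/\pi}$, and **S2** gives $\sigma\le2$.

*Step 1: splitting by frequency.* Let $\nu=\delta_2-2\delta_1+\delta_0$, so that the second difference equals $\int F(x+sv)\,d\nu(s)$. Fix a real, even Schwartz function $\chi$ on $\mathbb R$ whose Fourier transform $\hat\chi(\xi)=\int\chi(s)e^{i\xi s}ds$ equals 1 on $[-1,1]$. Put $\chi_j(s)=2^{-j}\chi(2^{-j}s)$, and define signed measures
$$\psi_0=\nu-\nu*\chi_0,\qquad\psi_j=\nu*\chi_{j-1}-\nu*\chi_j\quad(j\ge1).$$
We have $\nu*\chi_j(s)=\int_0^1\!\int_0^1\chi_j''(s-s_1-s_2)\,ds_1ds_2$. It follows that $\nu=\sum_{j\ge0}\psi_j$ in total variation, and that
$$\int(1+2^{-j}|s|)^2\,d|\psi_j|(s)\le C4^{-j},\qquad\hat\psi_j=0\ \text{ on }[-2^{-j},2^{-j}].\tag{5}$$

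*Step 2: adding noise.* Let $\sigma_j=2^j\sigma$ and
$$T_j(x,v)=\int\mathbb E_G\,F(x+sv+\sigma_jG)\,d\psi_j(s).$$
Fix $x\in Q'$. If $|s|+\sigma_j|G|\le R/n$, then both $x+sv$ and $x+sv+\sigma_jG$ lie in $Q$. So in all cases,
$$\|F(x+sv)-F(x+sv+\sigma_jG)\|_Y\le w(\sigma_j\|G\|)+2B\Big(\frac{n(|s|+\sigma_j|G|)}{R}\Big)^{3/2}.$$
Concavity and **S2** give $\mathbb E\,w(\sigma_j\|G\|)\le w(2^j\varepsilon)\le2^jw(\varepsilon)$. Also $\mathbb E(|s|+\sigma_j|G|)^{3/2}\le(|s|+2^{j+1}\sqrt n)^{3/2}$. Integrating against $|\psi_j|$ and using (5), we get
$$\Big\|\int F(x+sv)\,d\psi_j(s)-T_j(x,v)\Big\|_Y\le C2^{-j}w(\varepsilon)+C2^{-j/2}B\,(n^2/R)^{3/2}.\tag{6}$$

*Step 3: Plancherel.* By John's theorem, $Y$ has a Hilbert norm with $\|y\|_Y\le|y|_H\le\sqrt d\,\|y\|_Y$. For fixed $v$, the map $F\mapsto T_j(\cdot,v)$ is a Fourier multiplier whose symbol has modulus
$$|\hat\psi_j(\langle\omega,v\rangle)|\,e^{-\sigma_j^2|\omega|^2/2}.$$
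By (5), and **S3** applied to $2^j\omega$, the mean square of this symbol over $v$ is at most $C16^{-j}\eta$ for every $\omega$. Therefore
$$\mathbb E_v\int_{\mathbb R^n}|T_j(x,v)|_H^2\,dx\le C16^{-j}\eta\int_Q|F|_H^2\le C16^{-j}\eta\,dB^2\,\mathrm{vol}(Q).$$
Since $\mathrm{vol}(Q)\le4\,\mathrm{vol}(Q')$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{x,v}\|T_j(x,v)\|_Y\le C4^{-j}B\sqrt{d\eta}.$$
Add this to (6) and sum over $j$. ∎

**Proposition 4 (Comparison of slopes).**

*Proof.* Let $\phi$ be an embedding of distortion $D$ in dimension $d$, translated so that $\phi(0)=0$. Let $\pi$ round every coordinate toward zero to a multiple of $n^{-2}$. Then $\pi$ maps $Q$ into $\mathcal X_a$, and it changes each distance by at most $2n^{-3/2}\le1/n$. So $F=\phi\circ\pi$ satisfies the hypotheses of Lemma 1 with $w(s)=Df(s+1/n)$ and $B=Df(R)$.

For $x\in(1-1/n)Q$, write $U_s=(F(x+sv)-F(x))/s$. Since $\|v\|=1$,
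$$\|U_r\|_Y\ge f(r-1/n)/r,\qquad\|U_L\|_Y\le Df(L+1/n)/L.$$
Moreover,
$$U_{2s}-U_s=\frac{F(x+2sv)-2F(x+sv)+F(x)}{2s}.$$
Sum over $s=r,2r,\dots,L/2$, apply the triangle inequality, take expectations, and bound each term by Lemma 1. ∎

**Proposition 5 (From cost to dimension).**

*Proof.* We use the Johnson–Lindenstrauss lemma in the following form. For $M'\ge2$ unit vectors in a Hilbert space and $0<\tau<1$, some linear map $T$ into dimension $O(\tau^{-2}\log M')$ preserves all their inner products to within $\tau$.

Write $g_i=\langle h_i,\Phi\rangle$. Apply the lemma with $\tau=1/(12K)$ to the normalizations of the nonzero vectors $h_i$ and $\Phi(x)-\Phi(y)$. Set $\phi=T\Phi$ and $\|z\|'=\max_i|\langle Th_i,z\rangle|$. Each increment $g_i(x)-g_i(y)$ is then reproduced with error at most $\tau K\min(1,|x-y|)$. ∎

**Lemma 2 (Cheap windows).**

*Proof.* Consider the Bernstein polynomial
$$P(p)=\sum_{j=t+1}^{2t}\frac{j-t}{t}\binom{2t}{j}p^j(1-p)^{2t-j}.$$
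It has $P(0)=0$ and $P(1)=1$. Consecutive Bernstein coefficients differ by a number in $[0,1/t]$, so $0\le P'\le2$ on $[0,1]$. Hence $b(z)=P(e^{-|z|^2/2})$ takes values in $[0,1]$ and satisfies both stated inequalities. Expanding in monomials,
$$P(p)=\sum_{m=t+1}^{2t}c_mp^m,\qquad\sum_m|c_m|\le\sum_{j=0}^{2t}\binom{2t}{j}2^{2t-j}=9^t.$$

Fix $m$ and put $\kappa=\lambda\sqrt m\ge1$. The map $\Phi(z)=e^{i\kappa\langle G,z\rangle}/(2\kappa)$ satisfies $|\Phi(z)-\Phi(z')|\le\min(1,|z-z'|)$. Shifting the mean of $G$ by $\xi/\kappa$ gives
$$e^{-\kappa^2|z-x|^2/2}\,e^{i\langle\xi,z-x\rangle}=\mathbb E\big[We^{i\kappa\langle G,z-x\rangle}\big],\qquad W=\exp\Big(\frac{\langle\xi,G\rangle}{\kappa}-\frac{|\xi|^2}{2\kappa^2}\Big).$$
Since $|\xi|\le\lambda t$ and $m>t$, the $L_2$ norm of $W$ is $e^{|\xi|^2/(2\kappa^2)}\le e^{t/2}$. Taking imaginary parts, the functions $e^{-\kappa^2|z-x|^2/2}\sin\langle\xi,z-x\rangle$ form a family of cost at most $2\kappa e^{t/2}$.

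Summing over $m$ with coefficients $c_m$, subadditivity bounds the total cost by $9^t\cdot2\lambda\sqrt{2t}\,e^{t/2}\le\lambda e^{4t}$. ∎
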